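\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{{}^{C}_{a}D^{\alpha}_{t}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{Noether-type theorem and classification of conservation laws for variational problems with fractional derivatives of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
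Lazo, Frederico and Carvalho-Neto proposed a Noether-type theorem for Lagrangians containing Caputo derivatives of two functions $f(q)$ and $g(\dot q)$. Their formula fails for time translations. We replace it by a theorem valid in every order and dimension, and we classify the conservation laws in a large class, which allows a double integral with an arbitrary kernel. Under mild nondegeneracy assumptions, each such law is equivalent to the charge of a symmetry. Each symmetry, of whatever order, acts affinely on the functions under the fractional derivative, through an operator with polynomial coefficients. If $f$ and $g$ are analytic, nonconstant and not both affine, only point symmetries occur, with a polynomial time generator. For a wide class of autonomous problems its degree is at most two, unless the order of the derivative is $1/2$. As applications, we show that a Lagrangian proposed for jerk systems has exactly one law in this class, while the half-order problem with an exponential potential has infinitely many.
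\end{abstract}

\noindent\textbf{Keywords:} Fractional Noether-type theorem; generalized symmetries; classification of conservation laws; nonlinear systems

\section{Introduction}

Derivatives of non-integer order are almost as old as the differential calculus, and they are now a standard tool for systems with memory \cite{SKM}. They entered Lagrangian mechanics with Riewe \cite{Riewe}, who described friction by derivatives of order $1/2$. These operators obey no simple Leibniz or chain rule \cite{SKM,Tarasov}, so the fractional derivative of a nonlinear function of the coordinates is a new variable. Lazo, Frederico and Carvalho-Neto \cite{LFC} used this freedom to model nonlinear systems by actions
\begin{equation}\label{eq:LFC}
\int_a^b L\bigl(t,q,q^{(n)},\CD f(q),\CD g(q^{(n)})\bigr)\,dt,\qquad 0<\alpha<1 .
\end{equation}
Their main result \cite[Theorem 3.8]{LFC} concerns $n=1$ and groups that transform $t$ and $q$ separately. Under a convergence condition, it asserts the conservation of a quantity containing an infinite series.

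Noether's theorem has been hard to carry over to this setting. Frederico and Torres \cite{FT} treated time transformations by a reparametrization, and \cite{LFC} follows the same method. Ferreira and Malinowska \cite{FM} refuted one theorem obtained in this way. Cresson and Szafra\'nska \cite{CS} located the gap and proved a corrected statement for affine changes of time, in the integral form of Atanackovi\'c et al.\ \cite{AKPS}. The series used in \cite{LFC} is due to Bourdin, Cresson and Greff \cite{BCG}. Closed expressions, with a double integral over past and future, were given by Lukashchuk \cite{Luk} for fractional equations, and by Bakker and Scheel \cite{BS} and Heredia and Llosa \cite{HL} for other nonlocal Lagrangians.

These works produce a conserved quantity from a given symmetry. They do not tell us whether every conservation law arises in this way, nor which symmetries can occur. In classical mechanics point transformations are not enough: the Runge--Lenz vector and the higher integrals of the Toda lattice come from transformations that depend on the velocities.

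In the present work we answer both questions for a class of actions containing \eqref{eq:LFC}, and for the conservation laws of Definition~\ref{def:law}. Our main result, Theorem~\ref{thm:main}, gives the charge of a symmetry of any order and shows that these charges exhaust the conservation laws. It also shows that the double integral cannot be removed when time is transformed, and that every symmetry acts affinely on the functions under the fractional derivative. For one degree of freedom we go further. Nonlinear problems have only point symmetries (Theorem~\ref{thm:point}), and for autonomous problems the change of time is projective unless $\alpha=1/2$ (Theorem~\ref{thm:degree}). The exception does occur, and it yields infinite families of conservation laws from non-affine changes of time.

The direct part of Theorem~\ref{thm:main} rests on the known double integral; our contribution is the classification. The closest result known to us is that of Zhang and Zheng \cite{ZZ}, who showed that the Lie point symmetries of certain time-fractional evolution systems are linear in the unknowns, with a quadratic time generator. Here the symmetries have arbitrary order, and their point character is a conclusion. Theorem~\ref{thm:point} is in the spirit of the Coleman--Mandula theorem \cite{CM}, and its proof borrows a leading-coefficient argument from the symmetry approach to integrability \cite{MSS}. Countable families of identities at order $1/2$ are known for half-harmonic maps on the circle \cite{DaLio,Gaia}.

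Section~\ref{sec:calc} collects the fractional calculus that we need. Section~\ref{sec:main} contains the Noether-type theorem and the classification. Section~\ref{sec:ex} treats three examples, the first of which is a counterexample to \cite[Theorem 3.8]{LFC}. Section~\ref{sec:concl} concludes.

\section{Riemann--Liouville and Caputo Operators}\label{sec:calc}

We refer to \cite{SKM} for the standard facts recalled here. Functions are integrable on $(a,b)$ and smooth in its interior, and $0<\alpha<1$ is fixed.

\begin{definition}
For $\beta\in\R$ and any integer $k\ge0$ with $k>\beta$, the left and right Riemann--Liouville operators are
\[
D^\beta x(t)=\frac{d^k}{dt^k}\int_a^t\frac{(t-s)^{k-\beta-1}}{\Gamma(k-\beta)}x(s)\,ds,\qquad
D_b^\beta x(t)=\Bigl(-\frac{d}{dt}\Bigr)^k\int_t^b\frac{(r-t)^{k-\beta-1}}{\Gamma(k-\beta)}x(r)\,dr .
\]
For $\beta<0$ they are fractional integrals. The Caputo derivative is $\CD x=D^\alpha(x-x(a))$.
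\end{definition}

For $j\in\mathbb Z$ put $\nu_j(h)=h^{-1-\alpha-j}/\Gamma(-\alpha-j)$, $h>0$. These functions are linearly independent, and $\nu_j'=\nu_{j+1}$. We have
\begin{equation}\label{eq:kernel}
D^{\alpha+j}x(t)=\int_a^t\nu_j(t-s)x(s)\,ds,\qquad
\frac{\partial}{\partial b}D_b^{\alpha+j}x(t)=\nu_j(b-t)\,x(b),
\end{equation}
the first if $x$ vanishes near $t$, the second if $x$ is continuous near $b$. Moreover,
\begin{equation}\label{eq:leibniz}
D^\beta(tx)=tD^\beta x+\beta D^{\beta-1}x,\qquad D^\beta\dot x=D^{\beta+1}(x-x(a)),
\end{equation}
the second for absolutely continuous $x$.

The next lemma is a variant of the identities in \cite{Luk,BS,HL}. It replaces the series of \cite{BCG} and needs no convergence condition.

\begin{lemma}[Transfer formula]\label{lem:transfer}
For $x,y$ with values in $\R^m$ let
\[
M(x,y)(t)=-\int_a^t\!\int_t^b\nu_0(r-s)\,x(s)\cdot y(r)\,dr\,ds .
\]
Then $\frac{d}{dt}M(x,y)=y\cdot D^\alpha x-x\cdot D_b^\alpha y$ on $(a,b)$.
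\end{lemma}

\begin{proof}
The integral converges absolutely, since $x,y$ are bounded near $t$ and $1+\alpha<2$. Extend $x,y$ by zero, and let $M_\epsilon$ be the integral over $r-s>\epsilon$. Then
\[
\dot M_\epsilon(t)=\int_\epsilon^\infty\nu_0(h)\Bigl[y(t)\cdot\bigl(x(t-h)-x(t)\bigr)-x(t)\cdot\bigl(y(t+h)-y(t)\bigr)\Bigr]dh .
\]
As $\epsilon\to0$ this converges locally uniformly in $(a,b)$. Marchaud's formula identifies the limit with $y\cdot D^\alpha x-x\cdot D_b^\alpha y$.
\end{proof}

We also use formal pseudo-differential operators $\sum_{j\le k}c_j(t)\partial^j$, where $\partial=d/dt$, with their usual product, order and adjoint $*$ \cite[Section 5.2]{Olver}. Let $\cP$ be the subalgebra of finite sums with polynomial coefficients. It acts on smooth functions vanishing near $a$, with $\partial^{-1}=\int_a^t$. By \eqref{eq:leibniz}, on such functions $D^\beta\cR=\cR^{[\beta]}D^\beta$, where $\cR\mapsto\cR^{[\beta]}$ is the automorphism of $\cP$ given by
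\[
(c\,\partial^j)^{[\beta]}=\sum_{i\ge0}\binom{\beta}{i}c^{(i)}\partial^{j-i}.
\]
It fixes $\partial$ and sends $t$ to $t+\beta\partial^{-1}$. Hence these automorphisms form a group, and $(\cR^{[\beta]})^*=(\cR^*)^{[-\beta]}$.

\begin{lemma}\label{lem:first}
Let $\cA=\sigma\partial+\lambda\in\cP$ and $\cX=\cA^{[\alpha]}$.
\begin{itemize}
\item[(i)] If $\cX$ is a differential operator, then $\dddot\sigma=0$.
\item[(ii)] $\cX^*=-\cX$ if and only if $\lambda=(\frac12-\alpha)\dot\sigma$ and $(2\alpha-1)\dddot\sigma=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\ge0$ the coefficient of $\partial^{-j}$ in $\cA^{[\beta]}$ is
\[
\binom\beta j\Bigl(\frac{\beta-j}{j+1}\sigma^{(j+1)}+\lambda^{(j)}\Bigr).
\]
In (i), the cases $j=1,2$ give $\frac{1-\alpha}{2}\dddot\sigma=\ddot\lambda=\frac{2-\alpha}{3}\dddot\sigma$, so $\dddot\sigma=0$. In (ii), the condition is equivalent to $\cA^{[2\alpha]}=-\cA^*=\sigma\partial+\dot\sigma-\lambda$. The case $j=0$ gives $\lambda=(\frac12-\alpha)\dot\sigma$. The cases $j\ge1$ then read $\binom{2\alpha}{j}(1-j)\sigma^{(j+1)}=0$, and they all hold exactly when $2\alpha=1$ or $\dddot\sigma=0$.
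\end{proof}

\begin{lemma}\label{lem:order}
On an open interval, let $\cA=\sigma\partial^k+\beta\partial^{k-1}+\cdots$ be a matrix operator with $k\ge2$, where $\sigma$ is scalar and has no zeros. Let $H=h\partial^r+\cdots$, where $h$ has compact support. If $H\cA+\cA^*H$ has order at most $r+1$, then $h=0$.
\end{lemma}

\begin{proof}
For even $k$ the coefficient of $\partial^{r+k}$ is $2\sigma h$. For odd $k$ we have $r+k-1>r+1$, and the coefficient of $\partial^{r+k-1}$ gives
\[
-k\sigma\dot h+(r-k)\dot\sigma h+h\beta+\beta^Th=0 .
\]
A compactly supported solution of this linear equation is zero.
\end{proof}

\section{A Noether-type Theorem and the Classification of Symmetries}\label{sec:main}

\subsection{Euler--Lagrange equations, symmetries and conservation laws}

For $q$ with values in $\R^d$ and $a<b<b^*\le\infty$, consider
\begin{equation}\label{eq:action}
S=\int_a^bL(t,q,\dots,q^{(n)},v)\,dt,\qquad v=\CD u,\qquad u=F(q,\dots,q^{(n)})\in\R^m .
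\end{equation}
Here $F$ and $L$ are smooth for $t\in[a,b^*)$ and all values of the other variables. The action \eqref{eq:LFC} has $d=1$ and $F=(f(q),g(q^{(n)}))$. Put
\[
p=\frac{\partial L}{\partial v},\qquad v_j=D^{\alpha+j}(u-u(a)),\qquad \pi_j=D_b^{\alpha+j}p\qquad(j\in\mathbb Z),
\]
so that $v_0=v$, $\dot v_j=v_{j+1}$ and $\dot\pi_j=-\pi_{j+1}$. We denote the components of $v_j$ by $v^i_j$. As in \cite[Theorem 3.1]{LFC}, integration by parts gives the Euler--Lagrange equation $E=0$, where
\[
E=\sum_{k=0}^n(-1)^k\Lambda_k^{(k)},\qquad
\Lambda_k=\frac{\partial L}{\partial q^{(k)}}+\Bigl(\frac{\partial F}{\partial q^{(k)}}\Bigr)^T\pi_0 .
\]
To a variation $Q$ of $q$ we attach
\[
\delta_Q=\sum_kQ^{(k)}\cdot\frac{\partial}{\partial q^{(k)}},\qquad W=\delta_QF,\qquad
\Theta=\sum_{k=1}^n\sum_{i=0}^{k-1}(-1)^iQ^{(k-1-i)}\cdot\Lambda_k^{(i)} .
\]
The product rule gives
\begin{equation}\label{eq:theta}
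\dot\Theta=\delta_QL+W\cdot\pi_0-Q\cdot E .
\end{equation}

Fix any smooth trajectory $q_0$, which carries the initial data. Let $\cT$ be the set of smooth $q:[a,b^*)\to\R^d$ that agree with $q_0$ near $a$. All objects below may depend on $q_0$, so their identities are imposed only on $\cT$. We write $z$ for a finite jet $(q,\dot q,\dots,q^{(k)})$ of any order. A \emph{local function} is a smooth function of $t\in[a,b^*)$ and $z$. A \emph{state function} is a smooth function of $t\in(a,b^*)$, $z$ and finitely many $v_j$. We identify functions that agree along all $q\in\cT$. The value of a state function at time $t$ depends only on $q|_{[a,t]}$.

\begin{definition}[Symmetry]\label{def:sym}
A state function $Q$ with values in $\R^d$ is a \emph{symmetry} of \eqref{eq:action} if $W$ is local and
\begin{equation}\label{eq:inv}
\delta_QL+p\cdot D^\alpha(W-\omega)=\dot B\qquad\text{on }\cT
\end{equation}
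for some state function $B$ and some polynomial $\omega(t)$ with values in $\R^m$. Its \emph{charge} is
\begin{equation}\label{eq:charge}
I=\Theta-B+M(W-\omega,p)+\sum_{i\ge0}\omega^{(i)}\cdot\pi_{-1-i}.
\end{equation}
\end{definition}

\begin{remark}
If $Q$ is local, then so is $W$. In particular, suppose that a group with generator $\tau\partial_t+\xi\cdot\partial_q$ preserves the action on all subintervals, the terminal $a$ being moved to its image $\bar a$. Put $Q=\xi-\tau\dot q$. The transformed Caputo derivative is $\frac{d}{dt}\int_{\bar a}^t\nu_{-1}(t-s)(\bar u(s)-\bar u(\bar a))\,ds$. Its derivative with respect to the group parameter, at the identity, is $D^\alpha(W-\omega)$ with $\omega=(W+\tau\dot u)(a)$. So \eqref{eq:inv} holds with $B=-\tau L$. This covers the transformations of \cite{LFC,CS}.
\end{remark}

A converse theorem needs a restriction on the form of the conserved quantity. Indeed, every expression has a nonlocal primitive in time (compare \cite{Heredia}), so a primitive of $Q\cdot E$ is ``conserved'' for every $Q$. We use the following class.

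\begin{definition}[Conservation law]\label{def:law}
Consider
\begin{equation}\label{eq:class}
I=\Phi+\sum_j\Phi_j\cdot\pi_j+\int_a^t\!\int_t^bK(s,z(s),r)\cdot p(r)\,dr\,ds .
\end{equation}
The sum is finite, and $\Phi,\Phi_j$ are state functions. The kernel $K$ is smooth for $a\le s<r<b^*$ and is $O((r-s)^{\epsilon-2})$, locally uniformly, for some $\epsilon>0$. We call $I$ a \emph{conservation law} if
\[
\dot I=\sum_iQ_i\cdot E^{(i)}\qquad(q\in\cT,\quad a<t<b<b^*)
\]
with finitely many state functions $Q_i$. None of $\Phi,\Phi_j,K,Q_i$ depends on $b$. A law is \emph{trivial} if it is the sum of an expression $\sum_i\widetilde Q_i\cdot E^{(i)}$, with state functions $\widetilde Q_i$, and one that is constant in $t$ along every $q\in\cT$. Two laws are \emph{equivalent} if their difference is trivial.
\end{definition}

The classification requires that the fractional variables be really present. We express this by two hypotheses.
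\begin{itemize}
\item[(H1)] The functions $1,F_1,\dots,F_m$ are linearly independent.
\item[(H2)] For each $t$ and each $e\in\R^m\setminus\{0\}$, the function $e\cdot\partial_vL(t,\cdot)$ does not vanish identically on any nonempty open set.
\end{itemize}
For \eqref{eq:LFC} with $n\ge1$, (H1) says that $f$ and $g$ are nonconstant. Hypothesis (H2) holds whenever $\partial_v^2L$ is invertible.

\subsection{The fractional Noether-type theorem and its converse}

For a local function $A$ let $A'=\sum_k(\partial A/\partial q^{(k)})\partial^k$ be its linearization. If $A$ is scalar, $\sE(A)=A'^*1$ is its classical Euler expression. It vanishes identically if and only if $A$ is the time derivative of a local function \cite[Theorem 4.7]{Olver}.

If $A$ has values in $\R^m$, define $d\times m$ matrices $G^A_j(t;s,z)$, for $s<t$, by
\[
G_j^Ae=A'^*\bigl[\nu_j(t-\cdot)\,e\bigr](s),\qquad e\in\R^m .
\]
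By \eqref{eq:kernel}, for $\eta\in C_c^\infty((a,t);\R^d)$,
\begin{equation}\label{eq:G}
e\cdot D^{\alpha+j}(A'\eta)(t)=\int_a^t\eta(s)\cdot G_j^A(t;s,z(s))\,e\,ds .
\end{equation}
In particular $G_j^F$ describes how $v_j(t)$ depends on the past. The matrix $(t-s)^{\alpha}G_j^A$ is a Laurent polynomial in $t-s$ whose coefficients are local functions of $(s,z)$. For $A=F$ the coefficients depend on $z$ only.

The next lemma lets us pass from a relation along one trajectory to an identity.

\begin{lemma}[Generic trajectories]\label{lem:generic}
Let $a\le t_0<t<b^*$. Let $\mathcal U$ be a finite-dimensional space of continuous $\R^d$-valued functions of $(s,z)$, $t_0<s<t$. Call $q\in\cT$ \emph{generic} if no nonzero element of $\mathcal U$ vanishes identically along $q$.
\begin{itemize}
\item[(i)] Any $q\in\cT$ can be made generic by a change on a compact subset of $(t_0,t)$.
\item[(ii)] Suppose that the columns $G_j^Fe_i$, with $(i,j)$ in a finite set $\Sigma$, are linearly independent functions. Then the values of $(t,z,(v^i_j)_{(i,j)\in\Sigma})$ attained on $\cT$ contain an open set, which can be chosen to contain a point with prescribed $(t,z)$.
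\item[(iii)] Assume \textup{(H1)} and \textup{(H2)}, and let $q\in\cT$. The vectors $p(t)$ of the generic trajectories that agree with $q$ on $[a,t_0]$ span $\R^m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We choose points $(s_l,z_l)$ with distinct $s_l$, one at a time. If a nonzero element of $\mathcal U$ vanishes at all points chosen so far, it is nonzero on an open set, where we take the next point. After at most $\dim\mathcal U$ steps, evaluation at these points is injective on $\mathcal U$. Change $q$ near each $s_l$ so that its jet there is $z_l$. The result is generic, and so are its small smooth perturbations.

(ii) Enlarge $\mathcal U$ to contain the given columns, and take a generic $q$ with the prescribed jet at $t$. The differential of $q\mapsto(v_j^i(t))_\Sigma$, restricted to variations supported in $(t_0,t)$, is onto. Indeed, by \eqref{eq:G} a covector annihilating its range gives a combination of the columns that vanishes along $q$. These variations leave $z(t)$ unchanged, while variations supported near $t$ change it arbitrarily. So a finite-dimensional family of variations, together with the time, is mapped submersively to the stated variables.

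(iii) Let $e\ne0$. By (H1), $e\cdot F$ is nonconstant; let $k$ be its order. The coefficient of $\nu_k(t-s)$ in $G_0^Fe$ is $\partial(e\cdot F)/\partial q^{(k)}\not\equiv0$. Thus the columns of $G_0^F$ are independent. By the proof of (ii), the trajectories in question realize an open set of values of $(z(t),v(t))$. Now apply (H2).
\end{proof}

We can now prove our main result.

\begin{theorem}[Noether-type theorem with fractional derivatives of functions]\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] The charge \eqref{eq:charge} of a symmetry is a conservation law, with
\begin{equation}\label{eq:char}
\dot I=-Q\cdot E .
\end{equation}
More generally, \eqref{eq:char} holds along any $q$, smooth in $(a,b)$, along which $u$ is continuous on $[a,b]$, $W$ and $p$ are integrable, and \eqref{eq:inv} holds. If such a $q$ is an extremal, then $I$ is constant.
\end{itemize}
Assume now \textup{(H1)} and \textup{(H2)}.
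\begin{itemize}
\item[(ii)] Every conservation law is equivalent to one that satisfies \eqref{eq:char} with a state function $Q$. Whenever a law $I$ satisfies \eqref{eq:char}, $Q$ is a symmetry and $I$ is its charge, for suitable $B$ and $\omega$.
\item[(iii)] If a law with $K=0$ satisfies \eqref{eq:char}, then $W$ is a polynomial in $t$, independent of $q$. Hence a charge whose $W$ depends on $q$ is not equivalent to any law without double integral. In particular it is nontrivial.
\item[(iv)] For every symmetry there is an $m\times m$ matrix $\cR$ over $\cP$ such that
\begin{equation}\label{eq:linear}
W[q]-W[q_0]=\cR\bigl(F[q]-F[q_0]\bigr)\qquad(q\in\cT).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) The derivative of the last sum in \eqref{eq:charge} telescopes to $-\omega\cdot\pi_0$. By \eqref{eq:theta} and Lemma~\ref{lem:transfer}, for any $B$ and $\omega$ the expression \eqref{eq:charge} satisfies
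\begin{equation}\label{eq:identity}
\dot I=-Q\cdot E+\delta_QL+p\cdot D^\alpha(W-\omega)-\dot B .
\end{equation}
It has the form \eqref{eq:class}, with $K=-\nu_0(r-s)(W-\omega)$. This proves (i).

\medskip
(ii) Integrating $\sum_iQ_i\cdot E^{(i)}$ by parts changes $I$ by a trivial law and leads to \eqref{eq:char}. So assume \eqref{eq:char}. Write $I-\Theta$ in the form \eqref{eq:class}; from now on $\Phi,\Phi_j$ denote its coefficients. By \eqref{eq:theta},
\[
\frac{d}{dt}(I-\Theta)=-\delta_QL-W\cdot\pi_0 .
\]

\emph{Step 1: the kernel.} Integrate this equality over $[t_1,t]\subset(a,b)$, differentiate in $b$ using \eqref{eq:kernel}, and then differentiate in $t$. We obtain
\[
p(b)\cdot\Bigl[K(t,z(t),b)+W(t)\nu_0(b-t)+\frac{\partial}{\partial t}\sum_j\Phi_j(t)\nu_j(b-t)\Bigr]=0 .
\]
The bracket depends only on $q|_{[a,t]}$. By Lemma~\ref{lem:generic}(iii), applied on $(t,b)$, it vanishes. Thus
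\begin{equation}\label{eq:K}
K(t,z(t),r)=-\sum_jA_j(t)\nu_j(r-t),\qquad A_j=\dot\Phi_j-\Phi_{j-1}+\delta_{j0}W .
\end{equation}
Interpolation at finitely many values of $r$ shows that the $A_j$ are local functions. The bound on $K$ forces $A_j=0$ for $j\ge1$. Since only finitely many $\Phi_j$ are nonzero, downward induction gives $\Phi_j=0$ for $j\ge0$.

\emph{Step 2: a scalar state function $\Psi$ with local derivative $A=\dot\Psi$ is local.} Fix $t$ and vary $q$ by $\eta$ supported in $(a,t)$. The variation of $\Psi(t)$ is $\int\eta\cdot\sE(A)\,ds$. By the chain rule it is also a linear combination of the variations of the $v_j(t)$. So $\sE(A)=\sum_jG_j^Fc_j$ along $q$ on $(a,t)$, with constant vectors $c_j$. Take $q$ generic for the span of $\sE(A)$ and the columns of the $G_j^F$ involved. Then the relation holds for all $s\in(a,t)$ and all $z$.

For fixed $z$, its right side is $(t-s)^{-\alpha}$ times a Laurent polynomial in $t-s$. Its left side is smooth across $s=t$. As $\alpha\notin\mathbb Z$, both sides vanish. Hence $\sE(A)\equiv0$, and $A=\dot\Psi_0$ with $\Psi_0$ local. The difference $\Psi-\Psi_0$ is constant along each trajectory. This constant can be read off near $a$, so it is the same throughout $\cT$.

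\emph{Step 3: the charge.} For $j<0$ we have $\dot\Phi_j=A_j+\Phi_{j-1}$. By Step 2 and upward induction, all $\Phi_j$ are local. So is $W=A_0+\Phi_{-1}$. Let $\omega$ be the polynomial with $\omega^{(i)}(a)=\Phi_{-1-i}(a)$ for $i\ge0$, and put $\widetilde\Phi_{-1-i}=\Phi_{-1-i}-\omega^{(i)}$. The $A_j$ do not change if $\Phi_j,W$ are replaced by $\widetilde\Phi_j,W-\omega$. Therefore
\[
K(s,z(s),r)=-(W-\omega)(s)\,\nu_0(r-s)-\frac{\partial}{\partial s}\sum_{j<0}\widetilde\Phi_j(s)\nu_j(r-s).
\]
Since $\widetilde\Phi_j(a)=0$, the double integral in \eqref{eq:class} equals $M(W-\omega,p)-\sum_{j<0}\widetilde\Phi_j\cdot\pi_j$. So $I$ is given by \eqref{eq:charge} with $B=-\Phi$. Comparing \eqref{eq:identity} with \eqref{eq:char} gives \eqref{eq:inv}.

\medskip
(iii) If $K=0$, all $A_j$ vanish. Upward induction gives $\widetilde\Phi_j=0$, and then $W=\omega$. Now suppose that a charge is equivalent to a law without double integral. Adding a suitable expression $\sum_i\widetilde Q_i\cdot E^{(i)}$ to the latter gives a law with $K=0$ and with the same derivative $-Q\cdot E$ as the charge. The first assertion then applies.

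\medskip
(iv) By \eqref{eq:inv}, $p\cdot D^\alpha W$ is a state function. Let it involve only $v_j$ with $|j|\le N$.

\emph{Step 1: a relation independent of the trajectory.} Fix $t$ and vary $q$ by $\eta$ supported in $(a,t)$. The variation of $p(t)$ is linear in that of $v(t)$. Hence $p(t)\cdot D^\alpha(W'\eta)(t)$ is a linear combination of the variations of the $v_j(t)$, with coefficients independent of $\eta$. By \eqref{eq:G},
\[
G_0^Wp(t)=\sum_{|j|\le N}G_j^Fc_j\qquad\text{along }q\text{ on }(a,t).
\]
Let $\mathcal U$ be the span of the columns of these matrices. For generic $q$ the relation is an identity in $(s,z)$, and by Lemma~\ref{lem:generic}(iii) the corresponding vectors $p(t)$ span $\R^m$. So, for each $t$, every column of $G_0^W$ is a linear combination of the columns of the $G_j^F$, $|j|\le N$.

\emph{Step 2: polynomial coefficients.} Regard the columns of $(t-s)^\alpha G_j^F$, $|j|\le N$, as functions of $(t-s,z)$, and select from them a basis $h_1,\dots,h_\ell$ of their span. Let $\psi(t-s;s,z)$ be a column of $(t-s)^\alpha G_0^W$. By Step 1,
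\begin{equation}\label{eq:cramer}
\psi(t-s;s,z)=\sum_{i=1}^\ell c_i(t)\,h_i(t-s,z)\qquad(a<s<t<b^*).
\end{equation}
Fix $s^*\in(a,b^*)$ and let $t_0\in\mathbb C$. The $h_i$ are real Laurent polynomials in their first argument. So the functions $(s,z)\mapsto h_i(t_0-s,z)$, for $s\in(a,s^*)\setminus\{t_0\}$, are independent over $\mathbb C$. We can thus choose $\ell$ points $(s,z)$, and one component at each, at which they form an invertible matrix.

Apply Cramer's rule to \eqref{eq:cramer} at these points. It shows that $c_i$ agrees on $(s^*,b^*)$, outside a finite set, with a rational function that is regular at $t_0$. This rational function is determined by $c_i$, so it does not depend on $t_0$. It therefore has no poles and is a polynomial. With these polynomials in place of the $c_i$, and for fixed $(s,z)$, equation \eqref{eq:cramer} holds for infinitely many $t$. Both sides are rational in $t$, so it holds for all $t\ne s$.

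\emph{Step 3: removal of $D^\alpha$.} By Step 2 and \eqref{eq:G}, there are polynomial matrices $C_j$, independent of $q$, such that
\[
D^\alpha(W'\eta)(t)=\sum_{|j|\le N}C_j(t)D^{\alpha+j}(F'\eta)(t)
\]
whenever $\eta\in C_c^\infty((a,b^*);\R^d)$ and $t$ lies to the right of its support. Put $\cR=(\sum_jC_j\partial^j)^{[-\alpha]}$, and choose $k$ so that $\partial^k\cR$ is a differential operator. Then $\chi=\partial^k(W'-\cR F')\eta$ has compact support, and
\[
\int(t-s)^{k-1-\alpha}\chi(s)\,ds=0
\]
for the same values of $t$. By analyticity this holds for all large real $t$. Expand in powers of $s/t$. No binomial coefficient vanishes, so all moments of $\chi$ are zero, and $\chi=0$. Thus $W'\eta=\cR F'\eta$. The value of either side at $t$ depends only on $\eta|_{[a,t]}$, so this holds for all smooth $\eta$ vanishing near $a$. Integration along the segment from $q_0$ to $q$ gives \eqref{eq:linear}.
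\end{proof}

We record two forms of \eqref{eq:linear}. The proof gives the first as an identity of formal operators, and applying $D^\alpha$ to \eqref{eq:linear} gives the second:
\begin{equation}\label{eq:forms}
W'=\cR F',\qquad D^\alpha(W-\omega)=\cR^{[\alpha]}v+\gamma(t).
\end{equation}
Here $\partial^jv$ means $v_j$, and $\gamma$ does not depend on $q\in\cT$.

\begin{remark}
If $F=q\in\R^d$, then $Q=W$ is affine in $q$ and its derivatives, for every Lagrangian satisfying (H2). Thus a symmetry of Runge--Lenz type, which is bilinear in $q$ and $\dot q$, never survives the addition of a term $|\CD q|^2$ to a classical Lagrangian.
\end{remark}

\begin{corollary}[Conservation law under time translations]\label{cor:energy}
Let $L$ in \eqref{eq:LFC} be autonomous, let $n=1$, and let $\partial_iL$ denote the derivative in the $i$th argument. Then
\begin{equation}\label{eq:energy}
I_{\rm en}=\dot q\bigl(\partial_3L+g'(\dot q)D_b^\alpha\partial_5L\bigr)-L
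+M\bigl(f'(q)\dot q,\partial_4L\bigr)+M\bigl(g'(\dot q)\ddot q,\partial_5L\bigr)
\end{equation}
is constant along every extremal, smooth in $(a,b)$, for which $u$ is absolutely continuous on $[a,b]$ and $p$ is integrable. Under \textup{(H1)} and \textup{(H2)}, no equivalent law is free of the double integral.
\end{corollary}

\begin{proof}
For $Q=\dot q$ we have $W=\dot u$, and $D^\alpha W=\dot v$ by \eqref{eq:leibniz}. So \eqref{eq:inv} holds with $\omega=0$ and $B=L$. Apply parts (i) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Classification for one degree of freedom}

For a scalar local function $V$ let $\sH(V)=\sE(V)'$. This differential operator represents the second variation of $\int V\,dt$. If $Y$ is a local variation, differentiating $\int V'Y\,dt$ twice gives
\begin{equation}\label{eq:hess}
\sH(V'Y)=\sH(V)Y'+Y'^*\sH(V)+\delta_Y\sH(V),
\end{equation}
apart from the term that pairs $\sE(V)$ with the second variation of $Y$. Thus \eqref{eq:hess} holds along any curve on which $\sE(V)=0$, and along every curve if $Y$ is affine. Here $\delta_Y$ acts on the coefficients, so it does not raise the order.

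\begin{theorem}[Nonlinear problems have only point symmetries]\label{thm:point}
Assume \textup{(H1)} and \textup{(H2)}. Let $d=1$, let $F$ be real analytic, and let $F_1=f(q)$. Suppose that some symmetry is not of the form
\begin{equation}\label{eq:point}
Q=\xi(t,q)-\tau(t)\dot q,\qquad\tau\text{ a polynomial}.
\end{equation}
\begin{itemize}
\item[(i)] Then each $F_i$ is an affine combination, with constant coefficients, of $y=f(q)$ and its time derivatives.
\item[(ii)] Suppose also that $n=1$ and $L$ is real analytic. Over each interval where $f'\neq0$, $L$ is then the sum of a total time derivative and a polynomial of degree at most two in $(y,\dot y,v)$, with coefficients depending on $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q$ be a symmetry. By \eqref{eq:forms}, the coefficients of $W'$ are analytic. Work over an interval where $f'\ne0$, with $y$ as the coordinate. Then $F_1=y$, the variation of $y$ is the local function $Y=W_1$, and $W=F'Y$. Write $Y'=\sigma\partial^k+\cdots$, where either $k\ge2$ and $\sigma\not\equiv0$, or $k=1$ and $\sigma$ may vanish.

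\emph{Step 1: $\sigma$ is a polynomial in $t$ alone.} We may assume $\sigma\not\equiv0$. Consider the $\R[\partial]$-module generated by the operators $F_i'$. Its elements are linearizations of constant-coefficient combinations of the $F_i$ and their time derivatives. Choose nonzero generators $\widetilde F_1',\dots,\widetilde F_\ell'$ for which $\sum_i(1+\operatorname{ord}\widetilde F_i')$ is least.

Their leading coefficients $\rho_i(z)$ are linearly independent over $\R$. Otherwise we could lower the order of the highest generator in a relation, by subtracting multiples of derivatives of the others. Consequently leading terms cannot cancel in a combination of the $\widetilde F_j'$ with coefficients in $\cP$. The leading coefficient of such a combination has the form $\sum_jc_j(t)\rho_j$, with polynomial $c_j$. Since $F_1'=1$ lies in the module, the vector $\rho$ has no zeros.

By \eqref{eq:forms}, $(\widetilde F_i'Y)'$ is such a combination. Its leading coefficient is $\sigma\rho_i$, because $k\ge1$. Hence $\sigma(t,z)\rho(z)=C(t)\rho(z)$ for a polynomial matrix $C$. For fixed $t$, the function $\sigma$ is continuous on a connected set and takes values among the eigenvalues of $C(t)$. So it does not depend on $z$. Evaluating at one $z$ shows that it is a polynomial.

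If $k=1$, analyticity gives $\partial W_1/\partial\dot q=\sigma(t)f'(q)$ for all $q$. So $f'(q)(Q-\sigma\dot q)$ depends only on $(t,q)$. The zeros of $f'$ are isolated, so by continuity the same holds for $Q-\sigma\dot q$. Then $Q$ has the form \eqref{eq:point}. We may therefore assume $k\ge2$.

\emph{Step 2: proof of \textup{(i)}.} For smooth $\phi(t)\in\R^m$ put $H_\phi=\sH(\phi\cdot F)$. Suppose that these operators are not all zero, and let $r$ be their largest order. Choose an interval on which $\sigma\neq0$, a curve $y$ on it, and a compactly supported $\phi$ such that $H_\phi$ has order exactly $r$ along $y$.

Since $F_1=y$, the operator $H_\phi$ does not depend on $\phi_1$. Take $\phi_1=-\sum_{i\ge2}F_i'^*\phi_i$, evaluated along $y$. Then $\sE(\phi\cdot F)=0$ along $y$, and \eqref{eq:hess} gives
\[
H_\phi Y'+Y'^*H_\phi=\sH(\phi\cdot W)-\delta_YH_\phi .
\]
Choose $N$ so that $\mathcal D=\partial^N\cR$ is differential, and $\widetilde\phi$ with $(-\partial)^N\widetilde\phi=\phi$. By \eqref{eq:linear}, $\phi\cdot W$ and $(\mathcal D^*\widetilde\phi)\cdot F$ differ by a total derivative. So $\sH(\phi\cdot W)=H_{\mathcal D^*\widetilde\phi}$, and the right side above has order at most $r$. This contradicts Lemma~\ref{lem:order}.

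Thus all $H_\phi$ vanish. So the second variation of $F$ is zero, and $F$ is affine in the jet of $y$. By analyticity the resulting identity holds for all $q$.

\emph{Step 3: proof of \textup{(ii)}.} By (i) and (H1), either $F=y$, or $F=(y,c_0+c_1y+c_2\dot y)$ with $c_2\ne0$. Hence $Y=\cA y+c(t)$, where $\cA=\sigma\partial^k+\cdots\in\cP$. Put $w=v^1$. By \eqref{eq:leibniz}, the component $v^2$, if present, equals $c_1w+c_2\dot w$ plus a fixed analytic function of $t>a$. So $L$ becomes an ordinary analytic Lagrangian $\widehat L(t,Z,\dot Z)$ for $Z=(y,w)$. Condition \eqref{eq:inv} takes the form
\begin{equation}\label{eq:reduced}
\widehat L'\bigl(\cB Z+(c,0)\bigr)+\gamma(t)\cdot p=\dot B,\qquad \cB=\operatorname{diag}(\cA,\cA^{[\alpha]}),
\end{equation}
with a function $\gamma$ independent of the trajectory.

The columns $G_j^Fe_1=f'(q)\nu_j$ are independent. Take $N$ large. By Lemma~\ref{lem:generic}(ii), \eqref{eq:reduced} is an identity on an open set of values of $t$ and of the jets of $y$ and $w_{-N}$. We may assume $\sigma\ne0$ there. On short intervals we can therefore vary $y$ and $w_{-N}$ as independent functions. Put $\Pi=\operatorname{diag}(1,\partial^N)$, so that $\cB\Pi$ is differential.

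Now let $H_\phi=\sH(\widehat L'\phi)=\delta_\phi\sH(\widehat L)$, for $\phi(t)\in\R^2$. Vary $Z$ in the directions $\phi=\Pi\phi_0$, $\Pi\eta$ and $\Pi\zeta$, with $\phi_0,\eta,\zeta$ compactly supported. The third variation of the integral of \eqref{eq:reduced} vanishes. Computing it as in \eqref{eq:hess}, and cancelling the invertible formal operators $\Pi^*$ and $\Pi$, we get
\[
H_\phi\cB+\cB^*H_\phi=-\delta_{\cB Z+(c,0)}H_\phi-H_{\cB\phi}-\delta_\phi\sH(\gamma\cdot p).
\]

Suppose that the $H_\phi$ are not all zero, and let $r\le2$ be their largest order. The first two terms on the right have order at most $r$, and the third has order at most $2$. If $r\le1$, then $\partial^2\widehat L/\partial\dot Z^2$ depends on $t$ only, so $p$ is affine in $\dot Z$ and the third term has order at most $1$. In all cases the right side has order at most $r+1$.

By analyticity the order $r$ is attained within our open set. It is attained by some $\phi=\Pi\phi_0$, since such a $\phi$ can have any jet at a given point. This contradicts Lemma~\ref{lem:order}. So the Euler expression of $\widehat L$ is affine. Subtracting from $\widehat L$ its second-order Taylor polynomial in $(Z,\dot Z)$ at a constant curve leaves a Lagrangian with zero Euler expression, which is a total derivative.
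\end{proof}

\begin{corollary}[All conservation laws of \eqref{eq:LFC}]\label{cor:all}
Let $n\ge1$. Let $f,g$ be real analytic, nonconstant and not both affine, and let $L$ be any smooth Lagrangian satisfying \textup{(H2)}. Then every conservation law of \eqref{eq:LFC}, of whatever order, is equivalent to the charge \eqref{eq:charge} of a point symmetry \eqref{eq:point}.
\end{corollary}

\begin{proof}
If $g(q^{(n)})$ were affine in $f(q)$ and its derivatives, differentiation in $q^{(n)}$ would give $g'(q^{(n)})=cf'(q)$, with $c\ne0$. Then $f$ and $g$ would both be affine. Now apply Theorems \ref{thm:main}(ii) and \ref{thm:point}(i).
\end{proof}

It remains to bound the degree of $\tau$. Here the order $1/2$ used by Riewe is exceptional.

\begin{theorem}[Admissible time transformations]\label{thm:degree}
Let $d=n=1$, and let $F=f(q)$ or $F=(f(q),g(\dot q))$, with $f$ nonconstant and $g$ not affine. Let $F$ and $L$ be real analytic, and let $L$ be autonomous and satisfy \textup{(H2)}. Let $w$ be the last component of $v$, and assume $h=\partial^2L/\partial w^2\not\equiv0$. Then every symmetry \eqref{eq:point} has $\deg\tau\le2$, unless $\alpha=1/2$ and $h$ is constant.
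\end{theorem}

\begin{proof}
We first note that
\begin{equation}\label{eq:inj}
\text{if $F'^*\phi=0$ for all jets, where $\phi=\phi(s)$, then $\phi=0$.}
\end{equation}
This is clear for $m=1$. For $m=2$ we have $F'^*\phi=f'(q)\phi_1-\frac{d}{ds}(g'(\dot q)\phi_2)$. The coefficient of $\ddot q$ gives $\phi_2=0$, and then $\phi_1=0$. It follows that the columns of all the $G_j^F$ are independent. By Lemma~\ref{lem:generic}(ii), the variables $t,z,v_j$ are independent on an open set.

Put $\sigma=-\tau$. We claim that the only nonzero entry in the last column of $\cR$ is $\cR_{mm}=\sigma\partial+\lambda$, with $\lambda$ a polynomial. The negative powers of $\partial$ in $\cR$ form a Volterra operator with a polynomial kernel $\kappa(t,s)$. To the right of the support of $\eta$ we have
\[
0=(W'\eta)(t)=\int\kappa(t,s)(F'\eta)(s)\,ds .
\]
By \eqref{eq:inj}, $\kappa=0$, so $\cR$ is differential. The first row of $(\cR-\sigma\partial)F'=(W-\sigma\dot u)'$ has order at most $0$, and the second, if present, has order at most $1$. Leading terms cannot cancel, since $f'(q)$ and $g'(\dot q)$ are linearly independent. The claim follows.

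Let $\cX=(\sigma\partial+\lambda)^{[\alpha]}$ and insert \eqref{eq:forms} into \eqref{eq:inv}. Apart from the factor $\cX w$ multiplying $\partial L/\partial w$, the left side contains $w$ only through the arguments of $L$. Take the second variation in $w$ alone, by varying $w_{-N}$ as in the previous proof. This gives
\[
h\cX+\cX^*h+h_1=0,\qquad h_1=\delta_Qh+\partial_vh\cdot D^\alpha(W-\omega).
\]

If $\cX$ is differential, Lemma~\ref{lem:first}(i) gives $\deg\tau\le2$. Otherwise its negative part is $\beta\partial^{-l}+\beta_1\partial^{-l-1}+\cdots$, with $l\ge1$ and $\beta\not\equiv0$. The coefficient of $\partial^{-l}$ in our equation is $(1+(-1)^l)\beta h$, so $l$ is odd. The next coefficient gives
\[
l\beta\,\bigl(\partial_qh\,\dot q+\partial_{\dot q}h\,\ddot q+\partial_vh\cdot v_1\bigr)+(l\dot\beta+2\beta_1)h=0 .
\]
The coefficients of $\ddot q$ and $v_1$ show that $h$ depends on $q$ only. The coefficient of $\dot q$ then shows that $h$ is constant, on an open set and hence everywhere. So $h_1=0$ and $\cX^*=-\cX$. Lemma~\ref{lem:first}(ii) completes the proof.
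\end{proof}

\section{Conservation Laws for Some Model Systems}\label{sec:ex}

We first compare Corollary~\ref{cor:energy} with the formula of \cite{LFC}. We then find all conservation laws, in the sense of Definition~\ref{def:law}, of two nonlinear families. In both, the potential $U$ is real analytic on $\R$ and $U'''\not\equiv0$.

\subsection{Example 1: time translations}

Take $f(q)=q$, $g=0$ and $L=\frac12\dot q^2+v$, where $v=\CD q$. The Euler--Lagrange equation is $\ddot q=(b-t)^{-\alpha}/\Gamma(1-\alpha)$. It has the solution
\[
q=\frac{(b-t)^{2-\alpha}}{\Gamma(3-\alpha)}\in C^1[a,b].
\]
For time translations the convergence condition of \cite{LFC} holds, because the spatial generator is zero and $\partial_4L=1$. Theorem 3.8 and Corollary 3.9 of \cite{LFC} then assert that $(1-\alpha)v-\frac12\dot q^2$ is constant. This is false. Indeed, $\dot q$ is smooth at $a$ with $\dot q(a)\ne0$, whereas $v\sim\dot q(a)(t-a)^{1-\alpha}/\Gamma(2-\alpha)$ is not differentiable there.

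On the other hand, $M(\dot q,1)=v-\int_a^t\dot q\ddot q\,ds$ along this solution. So \eqref{eq:energy} gives
\[
I_{\rm en}=\tfrac12\dot q^2-v+M(\dot q,1)=\tfrac12\dot q(a)^2 .
\]

\subsection{Example 2: a Lagrangian for jerk systems}

The Lagrangian
\begin{equation}\label{eq:jerk}
L=\frac A2\dot x^2-\frac12\bigl(\CD\dot x\bigr)^2+\frac12\bigl(\CD x\bigr)^2+U(x),\qquad A\ne0,
\end{equation}
with $\alpha=1/2$, is the one associated in \cite[Section 4.1]{LFC} with chaotic jerk equations. We show that, for every $\alpha$, \emph{each conservation law of \eqref{eq:jerk} is equivalent to a multiple of $I_{\rm en}$}.

Here $F=(x,\dot x)$, and (H1) and (H2) hold. The Euler expression $U'(x)-A\ddot x$ of $\widehat L$ is not affine. By Theorems \ref{thm:point}(ii) and \ref{thm:main}(iv), every symmetry has the form
\begin{equation}\label{eq:affine}
Q=\sigma(t)\dot x+\lambda(t)x+c(t)
\end{equation}
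with polynomials $\sigma,\lambda$. Put $\cX=(\sigma\partial+\lambda)^{[\alpha]}=\sigma\partial+\lambda+\alpha\dot\sigma+\cdots$. In \eqref{eq:reduced} we may vary $x$ and $w=\CD x$ independently, near any time and any jet of $x$.

Variation of $x$ shows that $Q(U'-A\ddot x)$ has zero Euler expression. Modulo total derivatives it equals $A(\lambda+\frac12\dot\sigma)\dot x^2$ plus a function of $(t,x)$. So $2\lambda+\dot\sigma=0$. The second variation in $w$ gives $(1+\partial^2)\cX+\cX^*(1+\partial^2)=0$, and the coefficient of $\partial^2$ yields $2\lambda+(1+2\alpha)\dot\sigma=0$. Hence $\dot\sigma=\lambda=0$. The condition on $x$ reduces to $cU''(x)=A\ddot c$, which forces $c=0$. Thus $Q$ is a constant multiple of $\dot x$. Two laws with the same $Q$ in \eqref{eq:char} are equivalent, so the assertion follows from Theorem~\ref{thm:main}(ii).

\subsection{Example 3: non-affine transformations of time}

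Let $L=\frac12v^2+U(x)$, where $v=\CD x$. We show that the space of conservation laws modulo trivial ones has dimension
\[
\begin{cases}
\infty&\text{if }\alpha=\frac12\text{ and }U=Ce^{x/\mu}+C',\\[2pt]
3&\text{if }\alpha=\frac12-\frac1N\text{ and }U=C(x-x_0)^N+C'\text{ for an integer }N\ge3,\\[2pt]
1&\text{in all other cases.}
\end{cases}
\]

As in Example 2, every symmetry has the form \eqref{eq:affine}. The second variation in $v$ gives $\cX^*=-\cX$. Put $\kappa=\frac12-\alpha$. By Lemma~\ref{lem:first}(ii), $\lambda=\kappa\dot\sigma$ and $\kappa\dddot\sigma=0$. Variation of $x$ gives
\[
(\kappa\dot\sigma x+c)\,U''=(1-\kappa)\dot\sigma\,U' .
\]
If $\sigma$ is constant, then $c=0$, and we recover the energy. Otherwise $c=\mu\dot\sigma$ for a constant $\mu$, and $(\kappa x+\mu)U''=(1-\kappa)U'$. The analytic solutions with $U'''\not\equiv0$ are exactly those listed, with $x_0=-\mu/\kappa$ in the second case.

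Conversely, take such $U$ and $\sigma$, with $C'=0$ without loss of generality. Then $U'Q=\frac{d}{dt}(\sigma U)$. With $\omega=\lambda x(a)+c$, formula \eqref{eq:leibniz} gives $D^\alpha(Q-\omega)=\cX v$ for every absolutely continuous $x$ that is smooth in $(a,b)$. For large $k$, the Euler expression of $v\,\cX v$ with respect to $v_{-k}$ is $(-\partial)^k(\cX+\cX^*)\partial^kv_{-k}=0$. So $v\,\cX v$ is the derivative of a state function, and $Q$ is a symmetry. By Theorem~\ref{thm:main}(iii), its charge is nontrivial whenever $\sigma\ne0$. The dimension is therefore that of the space of admissible polynomials $\sigma$, as stated.

For instance, let $\alpha=1/2$ and $U=e^x$. Every polynomial $\sigma$ gives a constant of motion. For $\deg\sigma\le3$ it is
\[
M(\sigma\dot x,v)-\sigma\Bigl(\frac{v^2}{2}+e^x\Bigr)+\dot\sigma\,\pi_{-1}+\ddot\sigma\,\pi_{-2}+\dddot\sigma\,\pi_{-3}
+\frac1{16}\bigl(\ddot\sigma\,v_{-1}^2-\dddot\sigma\,v_{-1}v_{-2}\bigr).
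\]

\section{Conclusions}\label{sec:concl}

For Lagrangians depending on fractional derivatives of functions, we obtained a Noether-type theorem in every order and dimension, together with its converse. The absence of a chain rule, which motivated these Lagrangians, also restricts their symmetries: each acts affinely on the functions under the fractional derivative. For the nonlinear scalar problems of Corollary~\ref{cor:all}, the search for conservation laws of all orders thus reduces to a search for point symmetries. The examples show that this search can be carried to the end.

Our completeness statements refer to Definition~\ref{def:law}. They do not exclude laws that are nonlinear in the right-sided operators, or whose coefficients depend on the endpoint $b$. We leave these open, as well as the extension of Theorem~\ref{thm:point} to several degrees of freedom.

\end{document}
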